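\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}

\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cd}{\stackrel{\mathrm{d}}{\to}}
\newcommand{\cp}{\stackrel{\mathrm{P}}{\to}}
\newcommand{\psum}{\sideset{}{'}\sum}

\begin{document}

\title{Necessary and sufficient conditions for the central limit theorem in
random design regression with long memory errors and predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Nadaraya--Watson estimator obeys the same central limit
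theorem as for independent data. The predictors form a linear process, and the
dependence among the errors is unrestricted. First, we prove that the martingale
part of the estimator is asymptotically independent of its predictable part, with
no moment or decay rate assumption on the predictors. Second, for long memory
predictors we derive an explicit necessary and sufficient condition. It contains
the sufficient conditions of Kulik and Lorek, and it shows that those conditions do
not suffice for nonlinear errors. Finally, we construct an estimator of the shape of
the regression function which has the standard limit law, however strong the memory
of the errors and of the predictors.
\end{abstract}

\section{Introduction}
Suppose that we observe
$$
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
$$
where the sequence of errors is independent of the sequence of predictors. For
i.i.d.\ data, the Nadaraya--Watson estimator of $m(x)$ with bandwidth $h$ is
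asymptotically normal at the rate $\sqrt{nh}$. We call this statement, with its usual
variance, the \emph{standard central limit theorem}. Under long range dependence
(LRD) it may fail, and the purpose of this paper is to say exactly when it holds.

For i.i.d.\ predictors, Cs\"org\H{o} and Mielniczuk \cite{CM99,CM00} showed that it
holds for small bandwidths and fails for large ones, with a convolution limit in
between. Their errors are functions of Gaussian or linear processes. Mielniczuk and
Wu \cite{MW04} allowed linear predictors, and Robinson \cite{R11} gave sufficient
conditions for linear errors and dependent spatial designs. Kulik and Lorek \cite{KL}
sought conditions that need no model for the unobservable errors. Their Proposition
2.1 achieves this for i.i.d.\ predictors. With LRD predictors, however, it requires
the predictors to be Gaussian and the errors to be linear. More recently, Longla and
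Peligrad \cite{LP} treated arbitrary stationary ergodic responses, and Hamadou et
al.\ \cite{HLMH} obtained a necessary and sufficient condition in the related problem
of randomly weighted least squares. Both papers condition on the data and rely on the
kernel weights being i.i.d. We know of no necessary and sufficient condition for LRD
predictors. (Some of these papers allow vector predictors, or errors that depend on the
predictors. We keep to the model of \cite{KL}.)

In Section \ref{sec:clt} we give such a condition. The estimator is the sum of a
martingale and a predictable part. With dependent predictors both are functions of the
same innovations, so they could conceivably cancel. We prove that they are
asymptotically independent, for every bandwidth and all square summable coefficients.
We then find the exact stochastic order of the estimator. For example, let the
predictors be Gaussian as in \cite{KL}, with covariances
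$\gamma(k)\sim Ck^{-\alpha_X}$, let $x\ne0$ and $m'(x)\ne0$, and let the errors be
\emph{any} centered stationary ergodic sequence with unit variance. Then the standard
central limit theorem holds if and only if
$$
\frac hn\Big(\sum_{i=1}^n\ve_i\Big)^2\cp0,\qquad
\frac hn\sum_{i,j=1}^n\ve_i\ve_j\gamma(i-j)\cp0,\qquad h^5n^{1-\alpha_X}\to0 .
$$
The first and third requirements are equivalent to the conditions in \cite{KL}. The
second is new and does not follow from the other two.

In Section \ref{sec:shape} we turn to the shape of $m$, that is, to $m$ up to an
additive constant. With i.i.d.\ predictors, LRD of the errors does not affect its
estimation; see \cite{E99,Y01,KL}. With LRD predictors, the standard rate in
\cite[Proposition 2.3]{KL} requires $hn^{1-\alpha_X}\to0$, which for $h=n^{-1/5}$ means
$\alpha_X>4/5$. We fix the constant at a reference point and compare only observations
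that are close in time. This gives the standard limit law for every
$\alpha_X\in(0,1)$ and all stationary ergodic errors with finite variance.

Assumptions are listed in Section \ref{sec:ass}. Section \ref{sec:ex} contains examples,
including a counterexample, and Section \ref{sec:proofs} contains the proofs.

\section{Results}
\subsection{Assumptions and estimators}\label{sec:ass}
The kernel $K$ is a bounded probability density with $\int uK(u)\,du=0$ and
$\kappa_2=\int u^2K(u)\,du<\infty$. Put $\kappa_1=\int K^2$ and $K_h=K(\cdot/h)$. We always
assume that $h=h_n\to0$, that $nh\to\infty$, and that $m$ is Lipschitz. The point $x$ is
fixed. The predictors are
$$
X_i=\sum_{k\ge0}a_k\zeta_{i-k}=\zeta_i+U_i,\qquad a_0=1,
$$
where the $\zeta_i$, $i\in\mathbb Z$, are i.i.d. We use three nested assumptions.
\begin{itemize}
\item[(X0)] The series converges a.s.\ and $\sum a_k^2<\infty$. The variable $\zeta_0$ has a
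bounded density $p$, and $x-U_0$ is a.s.\ a continuity point of $p$. Either $p$ is
Lipschitz, or $K$ has compact support and bounded variation.
\item[(X1)] (X0) holds, $\E\zeta_0=0$, $\E\zeta_0^4<\infty$, and
$\sum|a_k|^\theta<\infty$ for some $\theta\in[1,2)$. For each $q$ there is an $\ell$ such that
the density $p_\ell$ of $\sum_{k<\ell}a_k\zeta_{-k}$ has bounded continuous derivatives up
to order $q$.
\item[(X2)] (X1) holds, $a_k$ is eventually monotone, and
$a_k\sim a_*k^{-(\alpha_X+1)/2}$ with $a_*\ne0$ and $\alpha_X\in(0,1)$.
\end{itemize}
The density of $X_0$ is $f(z)=\E p(z-U_0)$, and we assume $f(x)>0$. Under (X1) we use its
smooth version, all of whose derivatives are bounded. The smoothness in (X1) is automatic
if infinitely many $a_k$ are nonzero and $|\E e^{\ii t\zeta_0}|=O(|t|^{-\delta})$ for some
$\delta>0$. The i.i.d.\ predictors of \cite{KL} satisfy (X0), and the Gaussian LRD predictors
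of \cite{KL} satisfy (X2).

Our assumption on the errors is the following.
\begin{itemize}
\item[(E)] The sequence $(\ve_i)$ is independent of $(\zeta_i)$, the variables $\ve_i^2$ are
uniformly integrable, and $n^{-1}\sum_{i=1}^n\ve_i^2\cp1$.
\end{itemize}
Stationarity is not required. We say that the errors are \emph{ergodic} if they are
stationary, ergodic and independent of $(\zeta_i)$, with $\E\ve_1=0$ and $\E\ve_1^2=1$.
Such errors satisfy (E). We write $S_n=\sum_{i=1}^n\ve_i$.

The density estimator and the Nadaraya--Watson estimator are
$$
\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK_h(x-X_i),\qquad
\hat m_h(x)=\frac{1}{nh\hat f_h(x)}\sum_{i=1}^nK_h(x-X_i)Y_i ,
$$
with $0/0=0$. As in \cite{KL}, the centering is
$m_n(x)=\E[K_h(x-X_0)m(X_0)]/\E K_h(x-X_0)$. The standard central limit theorem reads
\begin{equation}\label{clt}
T_n:=\sqrt{nh\hat f_h(x)/\kappa_1}\,\big(\hat m_h(x)-m_n(x)\big)\cd N(0,1).
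\end{equation}

\subsection{Central limit theorems}\label{sec:clt}
Let $\cE$ be the $\sigma$-field generated by all the errors, let
$\cF_i=\cE\vee\sigma(\zeta_j,\,j\le i)$, and put $\E_i=\E[\,\cdot\,|\cF_i]$ and
$\cP_i=\E_i-\E_{i-1}$. Define
\begin{align*}
M_n&=\frac1{\sqrt{nh}}\sum_{i=1}^n\cP_i\big[K_h(x-X_i)(Y_i-m_n(x))\big],\\
R_n&=\frac1{\sqrt{nh}}\sum_{i=1}^n\E_{i-1}\big[K_h(x-X_i)(Y_i-m_n(x))\big].
\end{align*}
Then $T_n=(M_n+R_n)/(\kappa_1\hat f_h(x))^{1/2}$. Put $\sigma^2=\kappa_1f(x)$.

\begin{prop}\label{p:ind}
Assume {\rm(X0)} and {\rm(E)}. For all real $s,t$,
\begin{equation}\label{ind}
\E e^{\ii sM_n+\ii tR_n}-e^{-\sigma^2s^2/2}\,\E e^{\ii tR_n}\to0 .
\end{equation}
Hence $T_n$ converges in distribution if and only if $R_n$ does. If $R_n\cd R$, then
$T_n\cd Z+R/\sigma$, where $Z$ is standard normal and independent of $R$. In particular,
\eqref{clt} holds if and only if $R_n\cp0$.
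\end{prop}

\begin{rem}
For i.i.d.\ predictors, $R_n=(f(x)+o(1))\sqrt{h/n}\,S_n$ is a function of the errors alone.
In that case \eqref{ind} follows by conditioning on the errors, as in \cite{LP,HLMH}. This
argument is not available for dependent predictors. Note that $R_n$ need not be tight and
that the predictors need not have any moment.
\end{rem}

We now make the condition explicit. Under (X1) let $\gamma(k)=\Cov(X_0,X_k)$. For a finitely
supported real sequence $v$ and $q\ge0$, define the nonnegative quadratic form
$$
Q_q(v)=\sum_{i,j}v_iv_j\gamma(i-j)^q,\qquad\text{with } Q_0(v)=\Big(\sum_iv_i\Big)^2 .
$$
Put $\mu_h(u)=m(x-hu)-m_n(x)$ and
$$
c_q=\int K(u)f^{(q)}(x-hu)\,du,\qquad d_q=\int K(u)\mu_h(u)f^{(q)}(x-hu)\,du .
$$
We write $\ve$ for $(\ve_i)_{1\le i\le n}$ and $c\ve+d$ for $(c\ve_i+d)_{1\le i\le n}$, both
extended by zeros.

\begin{prop}\label{p:crit}
Assume {\rm(X1)} and {\rm(E)}. Fix an integer $N\ge1$ with $N+1\ge\theta/(2-\theta)$, and let
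$$
V_n=\frac hn\sum_{q=0}^NQ_q(c_q\ve+d_q).
$$
Then \eqref{clt} holds if and only if $V_n\cp0$. Moreover, for any numbers $r_n\ge1$, we have
$T_n=O_P(r_n)$ if and only if $V_n=O_P(r_n^2)$.
\end{prop}

For the usual LRD predictors the criterion splits into three parts. Let
$\nu=\inf\{q\ge1:f^{(q)}(x)\ne0\}$ and consider the conditions
\begin{gather}
\frac hnS_n^2\cp0,\tag{I}\label{I}\\
\frac hn\sum_{i,j=1}^n\ve_i\ve_j\gamma(i-j)^\nu\cp0,\tag{II}\label{II}\\
h^5n^{1-\alpha_X}\to0.\tag{III}\label{III}
\end{gather}
If $\nu=\infty$, then \eqref{II} is void. The next proposition is our main result.

\begin{prop}\label{p:main}
Assume {\rm(X2)} and {\rm(E)}. If \eqref{III} holds, then \eqref{clt} is equivalent to
\eqref{I} and \eqref{II} together. If $m$ is differentiable at $x$ and
$m'(x)(\log f)''(x)\ne0$, then \eqref{clt} is equivalent to \eqref{I}, \eqref{II} and
\eqref{III} together.
\end{prop}

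\begin{rem}
For Gaussian predictors $(\log f)''$ never vanishes, $\nu=1$ if $x\neq0$, and $\nu=2$ if $x=0$.
Condition \eqref{III} holds whenever $nh^5=O(1)$. Example \ref{ex:KL} recovers
\cite[Proposition 2.1]{KL}, and Example \ref{ex:counter} shows that \eqref{II} cannot be
omitted.
\end{rem}

A bound on $\E S_n^2$ is enough to control \eqref{II}. It also gives the limit law for
borderline and large bandwidths, with no model for the errors.

\begin{prop}\label{p:var}
Assume {\rm(X2)} and \eqref{III}. Let the errors be ergodic with $\E S_n^2=O(n^{2-\alpha})$ for
some $\alpha\in(0,1]$. If $hn^{1-\alpha}\to0$, then \eqref{clt} holds. If $\alpha<1$ and
$n^{\alpha/2-1}S_n\cd\Xi$, then
\begin{align*}
T_n&\cd Z+\sqrt{cf(x)/\kappa_1}\;\Xi&&\text{when } hn^{1-\alpha}\to c\in(0,\infty),\\
n^{\alpha/2}\big(\hat m_h(x)-m_n(x)\big)&\cd\Xi&&\text{when } hn^{1-\alpha}\to\infty,
\end{align*}
where $Z$ is standard normal and independent of $\Xi$.
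\end{prop}

\subsection{Shape function}\label{sec:shape}
Fix a reference point $y\ne x$ with $f(y)>0$. We estimate $m(x)-m(y)$ by
$$
\hat\Delta_h=\frac{\sum K_h(x-X_i)K_h(y-X_j)(Y_i-Y_j)}{\sum K_h(x-X_i)K_h(y-X_j)},
$$
where both sums run over $1\le i,j\le n$ with
$$
1\le|i-j|\le b:=\big\lceil h^{-1}\log\min(nh,1/h)\big\rceil .
$$
No memory parameter enters this definition.

\begin{prop}\label{p:shape}
Assume {\rm(X2)}, and let the errors be ergodic. Suppose that $p$ has bounded derivatives of
all orders, that $K$ has compact support, and that $nh^5=O(1)$. Then
$$
\sqrt{nh}\,\big(\hat\Delta_h-m_n(x)+m_n(y)\big)\cd
N\Big(0,\frac{\kappa_1}{f(x)}+\frac{\kappa_1}{f(y)}\Big).
$$
\end{prop}

\begin{rem}
This is the limit law of $\hat m_h(x)-\hat m_h(y)$ for i.i.d.\ data. If $m''$ is bounded and
$h=n^{-1/5}$, the error is $O_P(n^{-2/5})$ for all memory parameters. The normalization
differs from that of \cite{KL}, where the shape is $m-\int mf$. Estimating the constant
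$\int mf$ there produces a term of order $n^{-\alpha_X/2}$. Pairwise differencing is a familiar way
to remove a nuisance component \cite{HP,Ya}. In linear regression, Robinson and Hidalgo
\cite{RH} overcame joint long memory of errors and regressors by downweighting the singular
frequencies, and our differences play a similar role.
\end{rem}

\section{Examples}\label{sec:ex}
\begin{ex}[The setting of Kulik and Lorek]\label{ex:KL}
In \cite{KL} the errors are a centered causal function of an i.i.d.\ sequence, with unit
variance and filtration $\mathcal H_i$. The variables $\ve_i-\E[\ve_i|\mathcal H_{i-1}]$ are then
stationary square integrable martingale differences, so their sum is $O_P(\sqrt n)$. Hence
condition (A) of \cite{KL} always holds, and condition (B1), namely
$\sqrt{h/n}\sum_i\E[\ve_i|\mathcal H_{i-1}]\cp0$, is equivalent to \eqref{I}. Condition (C1) is
\eqref{III}. For i.i.d.\ predictors, Proposition \ref{p:ind} shows that (B1) is necessary and
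sufficient.

For LRD predictors, \cite{KL} takes linear errors with four moments and
$\E S_n^2\sim Cn^{2-\alpha}$. Then $\E S_n^4\le C(\E S_n^2)^2$, so by the Paley--Zygmund
inequality \eqref{I} is equivalent to $hn^{1-\alpha}\to0$. Thus Proposition \ref{p:var} contains
the remaining part of \cite[Proposition 2.1]{KL}. By Proposition \ref{p:main}, the conditions
given there are necessary when $m'(x)\neq0$.
\end{ex}

\begin{ex}[Nonlinear errors]
Assume (X2) and \eqref{III}. For uncorrelated ergodic errors, such as GARCH, LARCH or stochastic
volatility sequences with unit variance, Proposition \ref{p:var} applies with $\alpha=1$ and
gives \eqref{clt}. For ergodic errors with covariances $O(k^{-\alpha})$, $0<\alpha<1$, it gives
\eqref{clt} when $hn^{1-\alpha}\to0$. This includes FARIMA--GARCH errors, with $\alpha=1-2d$.
Proposition 2.1 of \cite{KL} covers these models only for i.i.d.\ predictors.
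\end{ex}

\begin{ex}[Heavy tailed predictors]
Assume only (X0), with $p$ Lipschitz; stable innovations are allowed. For ergodic errors,
\eqref{dag} and \eqref{Rn} below give
$\E R_n^2\le Ch\sum_{k=0}^{n-1}|\E\ve_1\ve_{1+k}|+Cnh^5$. If this bound tends to zero, then
\eqref{clt} holds.
\end{ex}

\begin{ex}[Cancelling pulses]\label{ex:counter}
We use a variant of the error duration model \cite{Pa}. Let $s_j$, $L_j$, $j\in\mathbb Z$, be
independent, where $s_j$ is a symmetric sign and $\mathrm P(L_j=k)$ is proportional to
$(k\log k)^{-2}$, $k\ge2$. Thus $\E L_0<\infty$. Let $\psi_k=1_{[0,k)}-1_{[k,2k)}$ and
$$
\ve_i=(2\E L_0)^{-1/2}\sum_{j\le i}s_j\psi_{L_j}(i-j).
$$
The number of nonzero terms is a sum of independent indicators with finite mean. So $\ve_i$ is
a centered causal function of an i.i.d.\ sequence, with unit variance and moments of all
orders. Each pulse sums to zero, so
$\sum_{j\le i}s_j\sum_{l=0}^{i-j}\psi_{L_j}(l)$ is a finite stationary sequence. Its increments
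are proportional to $\ve_i$, and therefore $S_n=O_P(1)$.

Take the Gaussian predictors of \cite{KL} with $\alpha_X<4/5$, and let $x\ne0$ and $h=n^{-1/5}$.
Conditions (A), (B1) and (C1) of \cite{KL} all hold. Put $k_n=\lfloor n/\log^3n\rfloor$. The
probability that $k_n\le L_0\le2k_n$ is of order $(\log n)/n$. So with probability tending to one,
some $j\in[1,n/2]$ has $k_n\le L_j\le2k_n$, and its pulse lies inside $[1,n]$. Take the first such
$j$ and condition on everything except $s_j$. The parallelogram law gives
$\max_\pm Q_1(u\pm v)\ge Q_1(v)$. Since $\Var(\sum_{i=1}^kX_i)\sim Ck^{2-\alpha_X}$,
$$
Q_1(\psi_k)=4\Var\Big(\sum_{i=1}^kX_i\Big)-\Var\Big(\sum_{i=1}^{2k}X_i\Big)
\sim C(4-2^{2-\alpha_X})k^{2-\alpha_X}.
$$
Also $c_1\to f'(x)\ne0$. Hence, for some $c>0$, we have $V_n\ge chn^{1-\alpha_X}/\log^6n$ with
probability at least $1/2-o(1)$. By Proposition \ref{p:crit}, \eqref{clt} fails, and
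$\hat m_h(x)-m_n(x)$ is not $O_P(n^{-\alpha_X/2-\delta})$ for any $\delta>0$. Thus linearity of the
errors cannot simply be dropped from \cite[Proposition 2.1]{KL}. Proposition \ref{p:shape} still
applies to these errors.
\end{ex}

\section{Proofs}\label{sec:proofs}
The decomposition into a martingale and a predictable part comes from \cite{WM02,MW04}. As in
\cite{LP}, we condition on the whole error sequence. Throughout, $n$ is large and $C$ is a
constant not depending on $n$. We begin with three facts.

First, $f$ is bounded and continuous at $x$, so $|\mu_h(u)|\le Ch(1+|u|)$. Also
$\int K(u)\mu_h(u)f(x-hu)\,du=0$ by the definition of $m_n$. If $f$ and $\psi$ are Lipschitz, then
replacing $\psi$ by $\psi-\psi(x)f/f(x)$, which vanishes at $x$, gives
\begin{equation}\label{dag}
\Big|\int K(u)\mu_h(u)\psi(x-hu)\,du\Big|\le Ch^2\big(|\psi(x)|+\mathrm{Lip}\,\psi\big).
\end{equation}
If $K$ has compact support, only the Lipschitz constant near $x$ is needed.

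Second, let $\phi$ be bounded and measurable. Then $\Cov(\phi(U_0),\phi(U_k))\to0$, because
$\phi(U_0)$ is an $L^2$ limit of functions of finitely many innovations. For uniformly integrable
$\cE$-measurable weights $\omega_i$, truncation and a second moment computation give
\begin{equation}\label{lln}
\frac1n\sum_{i=1}^n\omega_i\big(\phi(U_i)-\E\phi(U_0)\big)\to0\quad\text{in }L^1 .
\end{equation}
The martingale part of $\hat f_h(x)$ has variance $O(1/(nh))$, and
$h^{-1}\E_{-1}K_h(x-X_0)\to p(x-U_0)$ in $L^1$. So \eqref{lln} yields $\hat f_h(x)\cp f(x)$.

Third,
\begin{equation}\label{Rn}
R_n=\sqrt{\frac hn}\sum_{i=1}^nG_i(U_i),\qquad
G_i(z)=\int K(u)\big(\ve_i+\mu_h(u)\big)p(x-hu-z)\,du,
\end{equation}
and
\begin{equation}\label{lip}
\sup|G_i|\le C(1+|\ve_i|),\qquad \mathrm{Lip}\,G_i\le C(1+|\ve_i|)/h .
\end{equation}
The second bound is clear if $p$ is Lipschitz. Otherwise, move the shift in $z$ onto
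$g=K(\ve_i+\mu_h)$ and use $\int|g(u+\delta)-g(u)|\,du\le|\delta|\,\mathrm{TV}(g)$, where
$\mathrm{TV}$ denotes total variation.

\subsection{Proof of Proposition \ref{p:ind}}
We combine McLeish's product \cite{McL} with an integration by parts in each innovation, in the
spirit of Stein's method and the Malliavin calculus. The kernel is first replaced by a second
derivative, so that the integration by parts again produces martingale differences.

\emph{Step 1: modifying the martingale.} Fix $\Lambda\ge1$ and a smooth function $\chi$ with
compact support in some interval $(-L,L)$. Put $J=\chi''$. Such functions $J$ are dense in
$L^2(\mathbb R)$, since a function orthogonal to all of them is affine and hence zero. Define
$$
u_j=\frac{x-X_j}h,\qquad\pi_j=\inf_{|u|<L}p(x-U_j-hu),\qquad\rho_j=\frac{\pi_j}{p(\zeta_j)} .
$$
The variable $\pi_j$ is an upper semicontinuous function of $U_j$, and $\pi_j\to p(x-U_j)$ a.s.\ and
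boundedly. We have $0\le\rho_j\le1$ when $|u_j|<L$. For bounded $\phi$ supported in $(-L,L)$,
\begin{equation}\label{flat}
\E_{j-1}[\rho_j\phi(u_j)]=h\pi_j\int\phi .
\end{equation}
In particular,
\begin{equation}\label{rho}
h^{-1}\E\big[(1-\rho_0)J^2(u_0)\big]=\E\int J^2(u)\big(p(x-U_0-hu)-\pi_0\big)\,du\to0 .
\end{equation}
Let $e_j=\ve_j1_{\{|\ve_j|\le\Lambda\}}$ and
$$
\xi_j=\frac{e_j\rho_j\chi''(u_j)}{\sqrt{nh}},\qquad\tau_j=\frac{he_j\rho_j\chi'(u_j)}{\sqrt{nh}} .
$$
By \eqref{flat} both are martingale differences. With $C$ depending on $\Lambda$ and $\chi$,
\begin{equation}\label{bds}
|\xi_j|\le\frac C{\sqrt{nh}},\qquad\E_{j-1}\xi_j^2\le\frac Cn,\qquad\E_{j-1}\tau_j^2\le\frac{Ch^2}n .
\end{equation}
Put $M_n'=\sum_{j=1}^n\xi_j$. The $j$th increment of $\sqrt{nh}\,(M_n-M_n')$ is $\cP_j$ applied to
$$
K(u_j)\mu_h(u_j)+(\ve_j-e_j)K(u_j)+e_j(K-J)(u_j)+e_j(1-\rho_j)J(u_j).
$$
By orthogonality and \eqref{rho},
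\begin{equation}\label{appr}
\limsup_n\E(M_n-M_n')^2\le C_0\Big(\int(K-J)^2+\sup_j\E\big[\ve_j^21_{\{|\ve_j|>\Lambda\}}\big]\Big),
\end{equation}
where $C_0$ does not depend on $\Lambda$ or $\chi$.

\emph{Step 2: the product.} Let $\sigma_n^2=f(x)\big(\int J^2\big)n^{-1}\sum_{j=1}^ne_j^2$, which is
bounded and $\cE$-measurable. By \eqref{rho},
$h^{-1}\E_{-1}[\rho_0^2J^2(u_0)]\to p(x-U_0)\int J^2$ in $L^1$. Hence \eqref{lln} gives
$\sum\E_{j-1}\xi_j^2=\sigma_n^2+o_P(1)$. By \eqref{bds}, $\sum\E\xi_j^4\to0$ and
$\sum\E|\xi_j|^3\to0$, so also $\sum\xi_j^2=\sigma_n^2+o_P(1)$.

Let $\Pi_j=\prod_{l=1}^j(1+\ii s\xi_l)$ and $\Pi_0=1$. Then $\E|\Pi_j|^2\le(1+Cs^2/n)^n\le C$. Since
$e^{\ii z}=(1+\ii z)\exp(-z^2/2+O(|z|^3))$ for small real $z$,
\begin{equation}\label{mcl}
e^{\ii sM_n'}-\Pi_ne^{-s^2\sigma_n^2/2}\to0
\end{equation}
in probability. The left side is bounded in $L^2$, so it also tends to zero in $L^1$.

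\emph{Step 3: integration by parts.} Put $\Phi=\exp(-s^2\sigma_n^2/2+\ii tR_n)$. Then
$$
\E[(\Pi_n-1)\Phi]=\ii s\sum_{j=1}^n\E[\Pi_{j-1}\xi_j\Phi].
$$
Freeze the errors and all innovations except $\zeta_j=z$. This fixes $\Pi_{j-1}$, $e_j$, $\pi_j$
and $U_j$. By \eqref{lip}, $\Phi$ is Lipschitz in $z$, and for almost every $z$ its derivative is
$$
\partial_j\Phi=\ii t\Phi\sqrt{\frac hn}\sum_{i=j+1}^na_{i-j}G_i'(U_i).
$$
Here we set $G_i'=0$ where the derivative does not exist. The factor $\rho_j$ cancels the
density of $\zeta_j$, and
$$
\int\chi''\Big(\frac{x-U_j-z}h\Big)\Phi\,dz=h\int\chi'\Big(\frac{x-U_j-z}h\Big)\partial_j\Phi\,dz .
$$
Therefore $\E[\Pi_{j-1}\xi_j\Phi]=\E[\Pi_{j-1}\tau_j\partial_j\Phi]$. Exchanging the sums gives
$$
\E[(\Pi_n-1)\Phi]=-st\sqrt{\frac hn}\sum_{i=1}^n
\E\Big[\Phi\,G_i'(U_i)\sum_{j=1}^{i-1}a_{i-j}\Pi_{j-1}\tau_j\Big].
$$
The variables $\Pi_{j-1}\tau_j$ are martingale differences. By \eqref{bds} and
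$\sum a_k^2<\infty$, the inner sum has $L^2$ norm at most $Ch/\sqrt n$. Now $|\Phi|\le1$,
\eqref{lip} and the Cauchy--Schwarz inequality yield
$$
|\E[(\Pi_n-1)\Phi]|\le C\sqrt{\frac hn}\cdot n\cdot\frac1h\cdot\frac h{\sqrt n}=C\sqrt h\to0 .
$$

\emph{Step 4: conclusion.} With \eqref{mcl} this shows that
$\E e^{\ii sM_n'+\ii tR_n}-\E\Phi\to0$. As $\Lambda\to\infty$ and $J\to K$ in $L^2$, both the right
side of \eqref{appr} and $\limsup_n\E|\sigma_n^2-\sigma^2|$ tend to zero, by (E). This proves
\eqref{ind}. The other assertions follow from \eqref{ind} with $s=t$, L\'evy's continuity theorem
and $\hat f_h(x)\cp f(x)$.\qed

\subsection{Proof of Proposition \ref{p:crit}}
We use the expansion of Ho and Hsing \cite{HH}; see also \cite{W03}. We need a version that is
uniform in the coefficients and allows arbitrary weights, so we give a proof.

\begin{lem}\label{l:red}
Let $\zeta_i$, $\theta$ and $N$ be as in Proposition \ref{p:crit}. Let
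$W_i=\sum_{j\ge0}\mathbf a_j\zeta_{i-j}$, where $\mathbf a_j\in\mathbb R^d$, $d\le2$, and
$\sum|\mathbf a_j|^\theta\le C_1$. Let $G:\mathbb R^d\to\mathbb R$ and its derivatives up to order
$N+1$ be continuous and bounded by $1$. Put
$$
\cR_i=G(W_i)-\E G(W_0)-\sum_{q=1}^N\ \sum_{j_1<\dots<j_q}
\E[G^{(q)}(W_0)](\mathbf a_{j_1},\ldots,\mathbf a_{j_q})\,\zeta_{i-j_1}\cdots\zeta_{i-j_q}.
$$
Then $\E(\sum v_i\cR_i)^2\le C\sum v_i^2$ for all finitely supported real $v$, where $C$ depends only
on $C_1$, $\theta$, $N$ and the law of $\zeta_0$.
\end{lem}

\begin{proof}
It suffices to bound $\sum_{k\ge0}|\E\cR_0\cR_k|$. For a finite set $S$ of lags, let
$\Delta_S=\prod_{j\in S}(I-\E^{(j)})$, where $\E^{(j)}$ integrates out $\zeta_{-j}$. A square
integrable function $F$ of $\zeta_0,\zeta_{-1},\ldots$ has the orthogonal Hoeffding decomposition
$F=\sum_SF_S$, where
$$
F_S=\E[\Delta_SF\,|\,\zeta_{-j},\,j\in S],\qquad\|\Delta_TF\|_2^2=\sum_{S\supset T}\|F_S\|_2^2 .
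$$
Let $1\le|S|=q\le N+1$, and put $z_j=\mathbf a_j(\zeta_{-j}-\zeta_{-j}')$, where $\zeta'$ is an
independent copy of $\zeta$. With $\E'$ denoting integration over $\zeta'$,
$$
\Delta_SG(W_0)=\E'\int_{[0,1]^S}G^{(q)}\Big(W_0-\sum_{j\in S}t_jz_j\Big)\big((z_j)_{j\in S}\big)\,dt .
$$
Hence $\|\Delta_SG(W_0)\|_2\le C\prod_{S}|\mathbf a_j|$.

For $q\le N$, replace the argument of $G^{(q)}$ by $W^S=W_0-\sum_{S}\mathbf a_j\zeta_{-j}$. Since
$\E\zeta_0^4<\infty$, the $L^2$ error is at most $C\prod_S|\mathbf a_j|\sum_S|\mathbf a_j|$.
Conditioning on $\zeta_{-j}$, $j\in S$, then gives
$\E[G^{(q)}(W^S)]((\mathbf a_j)_{j\in S})\prod_S\zeta_{-j}$. Replacing $W^S$ by $W_0$ here causes an
error of the same order. Thus
$$
\|(\cR_0)_S\|_2\le C\prod_{j\in S}|\mathbf a_j|\sum_{j\in S}|\mathbf a_j|,\qquad1\le|S|\le N .
$$
For $|S|>N$ we have $(\cR_0)_S=(G(W_0))_S$.

By stationarity, $|\E\cR_0\cR_k|\le\sum_S\|(\cR_0)_S\|_2\|(\cR_0)_{S+k}\|_2$. By the Cauchy--Schwarz
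inequality, the sets with $|S|>N$ contribute at most
$\sum_{|T|=N+1}\|\Delta_TG(W_0)\|_2\|\Delta_{T+k}G(W_0)\|_2$. Writing
$\beta_{rs}(k)=\sum_j|\mathbf a_j|^r|\mathbf a_{j+k}|^s$, we obtain
$$
|\E\cR_0\cR_k|\le C\big(\beta_{22}(k)+\beta_{21}(k)\beta_{12}(k)+\beta_{11}(k)^{N+1}\big).
$$
By Young's inequality, $\beta_{22}\in\ell^1$, $\beta_{12},\beta_{21}\in\ell^2$ and
$\beta_{11}\in\ell^{\theta/(2-\theta)}\subset\ell^{N+1}$, with norms controlled by $C_1$.
\end{proof}

We now prove the proposition. Choose $\ell$ so that $p_\ell$ has $N+1$ bounded continuous
derivatives. In \eqref{Rn}, replace $G_i(U_i)$ by $\E_{i-\ell}G_i(U_i)$. The difference is a sum of
$\ell-1$ martingale difference sequences, so by \eqref{lip} this changes $R_n$ by $O_P(\sqrt h)$. Next,
$\E_{i-\ell}G_i(U_i)=\ve_ig(W_i)+\tilde g(W_i)$, where $W_i=\sum_{j\ge\ell}a_j\zeta_{i-j}$ and
$$
g(z)=\int K(u)p_\ell(x-hu-z)\,du,\qquad\tilde g(z)=\int K(u)\mu_h(u)p_\ell(x-hu-z)\,du .
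$$
The derivatives of $g$ and $\tilde g$ up to order $N+1$ are bounded uniformly in $h$. Moreover,
$\E g^{(q)}(W_0)=(-1)^qc_q$ and $\E\tilde g^{(q)}(W_0)=(-1)^qd_q$. Put $H_{i,0}=1$ and
$$
H_{i,q}=\sum_{0\le j_1<\dots<j_q}\ \prod_{r=1}^qa_{j_r}\zeta_{i-j_r}.
$$
The terms with a fixed $j_1<\ell$ form a martingale difference sequence in $i$, so including them
costs another $O_P(\sqrt h)$. Lemma \ref{l:red}, applied conditionally on $\cE$, therefore gives
\begin{equation}\label{Pn}
R_n=P_n+O_P(\sqrt h),\qquad
P_n=\sqrt{\frac hn}\sum_{q=0}^N(-1)^q\sum_{i=1}^n(c_q\ve_i+d_q)H_{i,q}.
\end{equation}
Different orders $q$ are orthogonal, and
$q!\,\E H_{0,q}H_{k,q}=\gamma(k)^q+O(\sum_ja_j^2a_{j+k}^2)$. The error term is summable in $k$, so
\begin{equation}\label{Pvar}
\E[P_n^2|\cE]=\frac hn\sum_{q=0}^N\frac{Q_q(c_q\ve+d_q)}{q!}+O_P(h).
\end{equation}
The main term lies between $V_n/N!$ and $V_n$.

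Every multilinear polynomial $P$ of degree at most $N$ in the $\zeta_j$ satisfies the classical bound
$\|P\|_4\le C_N\|P\|_2$. Indeed, write $P=\E P+\sum_j\zeta_jP^{(j)}$, where $P^{(j)}$ has degree at most
$N-1$ and involves only earlier innovations. The inequalities of Burkholder and Minkowski give
$\|P-\E P\|_4^2\le C\sum_j\|P^{(j)}\|_4^2$, and induction on $N$ applies. Infinite sums are handled by
Fatou's lemma. By the Paley--Zygmund inequality, there is thus a constant $c>0$ with
$$
\mathrm P\big(P_n^2\ge\tfrac12\E[P_n^2|\cE]\ \big|\ \cE\big)\ge c .
$$
Together with the conditional Chebyshev inequality, this shows that $P_n\cp0$ if and only if
$V_n\cp0$, and that $P_n=O_P(r_n)$ if and only if $V_n=O_P(r_n^2)$. Since $M_n=O_P(1)$, Proposition
\ref{p:ind} and \eqref{Pn} complete the proof.\qed

\subsection{Proof of Propositions \ref{p:main} and \ref{p:var}}
Let $w(\lambda)=|\lambda|^{\alpha_X-1}$ on $[-\pi,\pi]$, extended periodically. For finitely supported
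$v$ put
$$
\hat v(\lambda)=\sum_jv_je^{\ii j\lambda},\qquad|v|^2=\sum_jv_j^2,\qquad
\|v\|_w^2=\int_{-\pi}^\pi|\hat v|^2w .
$$
Let $D_k(\lambda)=\sum_{j=1}^ke^{\ii j\lambda}$. Convolutions are taken on the circle.

\begin{lem}\label{l:spec}
Assume {\rm(X2)}, and let $q\ge1$ be fixed.
\begin{itemize}
\item[\rm(a)] $\sup_k|\sum_{j\ge k}a_je^{\ii j\lambda}|^2\le Cw(\lambda)$ and $w^{*q}\le Cw$.
\item[\rm(b)] $Q_1(v)+|v|^2\asymp\|v\|_w^2$ and $Q_{q+1}(v)\le C(Q_q(v)+|v|^2)$.
\item[\rm(c)] If $v$ is supported on $k$ consecutive integers, then
$$
C^{-1}k^{-\alpha_X}\Big(\sum_jv_j\Big)^2\le\|v\|_w^2\le Ck^{1-\alpha_X}|v|^2 .
$$
\end{itemize}
\end{lem}

\begin{proof}
Let $\beta=(\alpha_X+1)/2$. Summation by parts gives
$|\sum_{j\ge k}a_je^{\ii j\lambda}|\le Ck^{-\beta}/|\lambda|$ for $k\ge1$. Splitting a sum at
$j=1/|\lambda|$ yields the first bound in (a). Splitting instead at $j=T/\lambda$, using Riemann sums and
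letting $T\to\infty$, we get
$$
\lambda^{1-\beta}\sum_{j\ge0}a_je^{\ii j\lambda}\to a_*\int_0^\infty t^{-\beta}e^{\ii t}\,dt\ne0
\qquad(\lambda\downarrow0).
$$
So the spectral density $s$ of $(X_i)$ is at most $Cw$ everywhere and at least $w/C$ near zero.

Let $w_q(\lambda)$ equal $|\lambda|^{q\alpha_X-1}$, $\log(2\pi/|\lambda|)$ or $1$, according as
$q\alpha_X$ is smaller than, equal to or larger than $1$. Direct integration shows that
$w_q*w\le Cw_{q+1}$. The reverse bound holds near zero, even when both factors are restricted to a fixed
neighbourhood of zero. By induction, $w^{*q}\le Cw_q$ and $1+s^{*q}\asymp w_q$. Now
$w_{q+1}\le Cw_q$, and $Q_q(v)=\int|\hat v|^2s^{*q}$. This proves (b) and the rest of (a).

For the upper bound in (c), use $|\hat v|^2\le k|v|^2$ on $|\lambda|\le1/k$ and $w\le k^{1-\alpha_X}$
elsewhere. For the lower bound, the Parseval and Cauchy--Schwarz relations give
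$(\sum v_j)^2\le C\|v\|_w^2\int|D_k|^2/w\le Ck^{\alpha_X}\|v\|_w^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
Apply Proposition \ref{p:crit}, taking $N\ge\nu$ if $\nu<\infty$. Since $d_0=0$ and $c_0\to f(x)$, the
term $q=0$ of $V_n$ tends to zero in probability exactly when \eqref{I} holds.

For $q\ge1$, Taylor's formula gives $c_q=f^{(q)}(x)+O(h^2)$, and \eqref{dag} gives $d_q=O(h^2)$. By Lemma
\ref{l:spec}(b) and (c),
\begin{equation}\label{small}
\frac hnQ_q\big((c_q-f^{(q)}(x))\ve+d_q\big)=O_P(h^5n^{1-\alpha_X}).
\end{equation}
Each $Q_q^{1/2}$ is a seminorm. So under \eqref{III} the terms with $q\ge1$ vanish in the limit if and
only if $f^{(q)}(x)^2(h/n)Q_q(\ve)\cp0$ for $1\le q\le N$. By Lemma \ref{l:spec}(b) and
$(h/n)|\ve|^2\cp0$, this is equivalent to \eqref{II}. The first assertion follows.

It remains to show that \eqref{clt} implies \eqref{III} when $m'(x)(\log f)''(x)\ne0$. The function
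$\psi=f'-f'(x)f/f(x)$ vanishes at $x$ and has $\psi'(x)=f(x)(\log f)''(x)$. By dominated convergence and
$\int uK(u)\,du=0$,
$$
\frac{d_1}{h^2}=\int K(u)\frac{\mu_h(u)}h\frac{\psi(x-hu)}h\,du\to\kappa_2m'(x)f(x)(\log f)''(x)\ne0 .
$$
If \eqref{clt} holds, then $V_n\cp0$. Hence \eqref{I} holds, and $(h/n)\|c_1\ve+d_1\|_w^2\cp0$ by Lemma
\ref{l:spec}(b). Part (c) now gives $hn^{-1-\alpha_X}(c_1S_n+nd_1)^2\cp0$. In view of \eqref{I}, this
forces $hn^{1-\alpha_X}d_1^2\to0$, which is \eqref{III}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:var}]
Let $k$ run over $1,2,4,\ldots$. For $0<|\lambda|\le\pi$ there is such a $k$ with
$\pi/2<k|\lambda|\le\pi$, and then $|D_k(\lambda)|\ge2k/\pi$. Hence
$w\le C\sum_kk^{-1-\alpha_X}|D_k|^2$. Let $I_{t,k}$ be the set of integers in $(t,t+k]\cap[1,n]$, so that
$\sum_{t\in\mathbb Z}|I_{t,k}|=nk$. By Parseval's identity,
$$
\E\|\ve\|_w^2\le C\sum_kk^{-1-\alpha_X}\sum_{t\in\mathbb Z}\E\Big(\sum_{i\in I_{t,k}}\ve_i\Big)^2
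\le Cn\sum_kk^{-\alpha_X}\min(k,n)^{1-\alpha}.
$$
This is $O(n)$ if $\alpha=1$, and $o(n^{2-\alpha})$ if $\alpha<1$ by dominated convergence. Apply the
computation \eqref{Pvar} to the terms $q\ge1$ of \eqref{Pn}, and use \eqref{small} and Lemma
\ref{l:spec}(b). We obtain
$$
R_n=c_0\sqrt{h/n}\,S_n+o_P\big(1+\sqrt{hn^{1-\alpha}}\big).
$$
The first two assertions now follow from Proposition \ref{p:ind}. The last follows from
$\hat m_h(x)-m_n(x)=(M_n+R_n)/(\sqrt{nh}\,\hat f_h(x))$ on $\{\hat f_h(x)>0\}$ and $M_n=O_P(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:shape}}
The window $b$ satisfies
\begin{equation}\label{b}
bh\to\infty,\qquad hb^{1-\alpha_X}\to0,\qquad b=o\big(\sqrt{n/h}\big),\qquad b=o(n).
\end{equation}
Put $A_i=h^{-1}K_h(x-X_i)$ and $\tilde A_i=A_i(m(X_i)-m_n(x))$. Define $B_i$ and $\tilde B_i$ in the same
way at $y$. Then $\E\tilde A_i=0$, $|\tilde A_i|\le ChA_i$, $\E_{i-1}A_i\le C$ and $\E_{i-1}A_i^2\le C/h$,
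and likewise for $B$. For $i<j$ let
$$
Z_{ij}=(\ve_i-\ve_j)A_iB_j+\tilde A_iB_j-A_i\tilde B_j .
$$
Write $\sum'$ for $b^{-1}$ times the sum over $1\le i<j\le n$ with $j-i\le b$. We shall prove that
\begin{equation}\label{goal}
\psum Z_{ij}=f(y)\sum_{i=1}^n\ve_i\cP_iA_i-f(x)\sum_{i=1}^n\ve_i\cP_iB_i+o_P\big(\sqrt{n/h}\big).
\end{equation}

\subsubsection{Conditional expectations}
For $k\ge1$ put $U_{i,k}=\sum_{l\ge1}a_{k+l}\zeta_{i-l}$ and $\delta_k=(\sum_{l\ge k}a_l^2)^{1/2}$. Then
$$
\E_iB_{i+k}=\phi_k(a_k\zeta_i+U_{i,k}),\qquad\E_i\tilde B_{i+k}=\tilde\phi_k(a_k\zeta_i+U_{i,k}).
$$
Here $\phi_k(z)=\int K(u)p_k(y-hu-z)\,du$, and $\tilde\phi_k$ has the extra factor $m(y-hu)-m_n(y)$ in the
integrand. The derivatives of $p_k$ are bounded by the suprema of those of $p$. So, uniformly in $k$,
each derivative of $\phi_k$ is $O(1)$, and by \eqref{dag} each derivative of $\tilde\phi_k$ is $O(h^2)$.
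This includes the derivative of order zero.

On $\{A_i\ne0\}$ we have $|\zeta_i|\le C+|U_i|$, and therefore
\begin{equation}\label{theta}
|\E_iB_{i+k}-\E B_0|+h^{-2}|\E_i\tilde B_{i+k}|\le C\big(\delta_k(1+|U_i|)+|U_{i,k}|\big).
\end{equation}
The right side is $\cF_{i-1}$-measurable and has $L^2$ norm $O(\delta_k)$. The same bound holds with $A$
in place of $B$. It follows that
\begin{equation}\label{cov}
|\Cov(A_0,A_k)|\le C\delta_k,\qquad|\E A_0\tilde B_k|+|\E\tilde A_0B_k|\le Ch^2\delta_k .
\end{equation}
For the last term, use $\E\tilde A_0=0$ and apply \eqref{dag} to
$$
\psi(z)=\E\big[p(z-U_0)\big\{\phi_k(a_k(z-U_0)+U_{0,k})-\E B_0\big\}\big],
$$
which satisfies $|\psi|+|\psi'|\le C\delta_k$ near $x$.

Let $I$ be an interval of at most $b$ integers, and let $\omega_i$ be $\cE$-measurable with
$\|\omega_i\|_2\le C$. By \eqref{cov}, uniformly in $I$ and $\omega$,
\begin{equation}\label{avg}
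\Big\|\frac1b\sum_{i\in I}\omega_i(A_i-f(x))\Big\|_2^2
\le C\Big(\frac1{bh}+\frac1b\sum_{k=1}^b\delta_k+(\E A_0-f(x))^2\Big)\to0 .
\end{equation}

\subsubsection{Proof of \eqref{goal}}
We treat in turn the four terms of
$$
Z_{ij}=\cP_jZ_{ij}+\cP_iZ_{ij}+\sum_{i<l<j}\cP_lZ_{ij}+\E_{i-1}Z_{ij}.
$$

\emph{First term.} We have
$\cP_jZ_{ij}=((\ve_i-\ve_j)A_i+\tilde A_i)\cP_jB_j-A_i\cP_j\tilde B_j$. Fix $j$, sum over $i$ and divide
by $b$. The coefficients of $\cP_jB_j$ and $\cP_j\tilde B_j$ are then $\cF_{j-1}$-measurable and, by
\eqref{avg}, bounded in $L^2$. By \eqref{avg} and the mean ergodic theorem, the first coefficient equals
$-f(x)\ve_j+o(1)$ in $L^2$, uniformly in $j>b$. The conditional variances of $\cP_jB_j$ and
$\cP_j\tilde B_j$ are at most $C/h$ and $Ch$. Orthogonality in $j$ and $b=o(n)$ give
$$
\psum\cP_jZ_{ij}=-f(x)\sum_{j=1}^n\ve_j\cP_jB_j+o_P\big(\sqrt{n/h}\big).
$$

\emph{Second term.} Fix $i$. By \eqref{theta} and the mean ergodic theorem, the $L^2$ norm of
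$b^{-1}\sum_j\E_iZ_{ij}-f(y)\ve_iA_i$ is $o(h^{-1/2})$ uniformly in $i\le n-b$. For the other $i$ it is
$O(h^{-1/2})$. Applying $\cP_i$ and using orthogonality in $i$, we get
$$
\psum\cP_iZ_{ij}=f(y)\sum_{i=1}^n\ve_i\cP_iA_i+o_P\big(\sqrt{n/h}\big).
$$

\emph{Third term.} Since $\phi_k$ and $\tilde\phi_k$ are uniformly Lipschitz, for $i<l<j$ we have
$$
|\cP_lZ_{ij}|\le C|a_{j-l}|(1+|\zeta_l|)(1+|\ve_i|+|\ve_j|)A_i .
$$
Fix $l$, and apply \eqref{avg} to the sum over $i$ for each $j$. The contribution of $l$ to $\sum'$ has
$L^2$ norm at most $C\sum_{k\le b}|a_k|\le Cb^{(1-\alpha_X)/2}$. These contributions are orthogonal, so
their total variance is $O(nb^{1-\alpha_X})=o(n/h)$.

\emph{Fourth term.} For $1\le k\le b$,
$$
\E_{i-1}Z_{i,i+k}=(\ve_i-\ve_{i+k})\Gamma_k(U_i,U_{i,k})+\tilde\Gamma_k(U_i,U_{i,k}),
$$
where
$$
\Gamma_k(z,z')=\int K(u)p(x-hu-z)\phi_k\big(a_k(x-hu-z)+z'\big)\,du,
$$
and $\tilde\Gamma_k$ is obtained by replacing $\phi_k$ with $\mu_h(u)\phi_k-\tilde\phi_k$. Uniformly in
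$k$, each derivative of $\Gamma_k$ is $O(1)$, and by \eqref{dag} each derivative of $\tilde\Gamma_k$ is
$O(h^2)$.

For $G$ as in Lemma \ref{l:red} we claim that, uniformly in $k$,
\begin{equation}\label{vb}
\Var\Big(\sum_iv_iG(U_i,U_{i,k})\Big)\le C\|v\|_w^2 .
\end{equation}
Apply that lemma with $\mathbf a_j=(a_j,a_{j+k})$ for $j\ge1$, and set $\mathbf a_j=0$ for $j\le0$. The
remainder contributes at most $C|v|^2\le C\|v\|_w^2$. The term of order $q$ has variance at most
$$
C\sum_{t\in\mathbb Z^q}\Big|\sum_iv_i\,\E[G^{(q)}(W_0)](\mathbf a_{i-t_1},\ldots,\mathbf a_{i-t_q})\Big|^2
\le C\int|\hat v|^2w^{*q}\le C\|v\|_w^2,
$$
by Parseval's identity on $\mathbb Z^q$ and Lemma \ref{l:spec}(a). This proves \eqref{vb}.

Take $v_i=(\ve_i-\ve_{i+k})1_{\{1\le i\le n-k\}}$. This sequence is the difference of $\ve$ and its shift
by $k$, up to two boundary pieces of length $k$. We have
$|1-e^{\ii k\lambda}|^2w(\lambda)\le Ck^{1-\alpha_X}$, and Lemma \ref{l:spec}(c) applies to the boundary
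pieces. Hence $\|v\|_w^2\le Ck^{1-\alpha_X}|\ve|^2$. The sum $\sum v_i$ telescopes, so its $L^2$ norm is at
most $2k$. Apply \eqref{vb} to $\Gamma_k$ conditionally on $\cE$, and to $h^{-2}\tilde\Gamma_k$ with unit
weights. The mean of $\tilde\Gamma_k(U_i,U_{i,k})$ is bounded by \eqref{cov}. We get
$$
\Big\|\sum_{i=1}^{n-k}\E_{i-1}Z_{i,i+k}\Big\|_2
\le C\Big(\sqrt{nb^{1-\alpha_X}}+b+nh^2\big(n^{-\alpha_X/2}+\delta_k\big)\Big).
$$
By \eqref{b} and $nh^2=O(\sqrt{n/h})$, the average of the right side over $k\le b$ is $o(\sqrt{n/h})$.
This completes the proof of \eqref{goal}.

\subsubsection{Conclusion}
By \eqref{avg}, $\E_{j-1}B_j\le C$ and $\hat f_h(y)\cp f(y)$, we have
$n^{-1}\sum'A_iB_j\cp f(x)f(y)$. The pairs with $i>j$ in the definition of $\hat\Delta_h$ are handled by
exchanging $x$ and $y$ and changing the sign of the numerator. They give the same leading terms. Hence
$$
\sqrt{nh}\,\big(\hat\Delta_h-m_n(x)+m_n(y)\big)
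=(1+o_P(1))\sqrt{\frac hn}\sum_{i=1}^n\ve_i\,\cP_i\Big(\frac{A_i}{f(x)}-\frac{B_i}{f(y)}\Big)+o_P(1).
$$
For small $h$ we have $A_iB_i=0$. So the conditional variances of this martingale add up to
$$
\frac1n\sum_{i=1}^n\ve_i^2\Big(\frac{\kappa_1p(x-U_i)}{f(x)^2}+\frac{\kappa_1p(y-U_i)}{f(y)^2}+O(h)\Big),
$$
which by \eqref{lln} tends in probability to $\kappa_1/f(x)+\kappa_1/f(y)$. The $i$th increment is at most
$C|\ve_i|/\sqrt{nh}$ in absolute value and has conditional variance at most $C\ve_i^2/n$. The Lindeberg
condition therefore follows from $\E\ve_1^2<\infty$, and the martingale central limit theorem finishes
the proof.\qed

\begin{thebibliography}{99}
\bibitem{CM99} S. Cs\"org\H{o} and J. Mielniczuk. Random-design regression under long-range dependent
errors. \emph{Bernoulli} 5 (1999), 209--224.
\bibitem{CM00} S. Cs\"org\H{o} and J. Mielniczuk. The smoothing dichotomy in random-design regression with
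long-memory errors based on moving averages. \emph{Statist. Sinica} 10 (2000), 771--787.
\bibitem{E99} S. Efromovich. How to overcome the curse of long-memory errors. \emph{IEEE Trans. Inform.
Theory} 45 (1999), 1735--1741.
\bibitem{HLMH} M.-A. Hamadou, M. Longla, M. N. Muia and M. Hasan. Random weighting inference for linear
regression under serial dependence of unknown form. arXiv:2605.20634 (2026).
\bibitem{HH} H.-C. Ho and T. Hsing. Limit theorems for functionals of moving averages. \emph{Ann. Probab.}
25 (1997), 1636--1669.
\bibitem{HP} B. E. Honor\'e and J. L. Powell. Pairwise difference estimators of censored and truncated
regression models. \emph{J. Econometrics} 64 (1994), 241--278.
\bibitem{KL} R. Kulik and P. Lorek. Some results on random design regression with long memory errors and
predictors. arXiv:1102.4372 (2011).
\bibitem{LP} M. Longla and M. Peligrad. New robust confidence intervals for the mean under dependence.
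arXiv:1801.00175.
\bibitem{McL} D. L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann.
Probab.} 2 (1974), 620--628.
\bibitem{MW04} J. Mielniczuk and W. B. Wu. On random-design model with dependent errors. \emph{Statist.
Sinica} 14 (2004), 1105--1126.
\bibitem{Pa} W. R. Parke. What is fractional integration? \emph{Rev. Econom. Statist.} 81 (1999), 632--638.
\bibitem{R11} P. M. Robinson. Asymptotic theory for nonparametric regression with spatial data. \emph{J.
Econometrics} 165 (2011), 5--19.
\bibitem{RH} P. M. Robinson and F. J. Hidalgo. Time series regression with long-range dependence.
\emph{Ann. Statist.} 25 (1997), 77--104.
\bibitem{W03} W. B. Wu. Empirical processes of long-memory sequences. \emph{Bernoulli} 9 (2003), 809--831.
\bibitem{WM02} W. B. Wu and J. Mielniczuk. Kernel density estimation for linear processes. \emph{Ann.
Statist.} 30 (2002), 1441--1459.
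\bibitem{Y01} Y. Yang. Nonparametric regression with dependent errors. \emph{Bernoulli} 7 (2001), 633--655.
\bibitem{Ya} A. Yatchew. An elementary estimator of the partial linear model. \emph{Econom. Lett.} 57
(1997), 135--143.
\end{thebibliography}

\end{document}
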